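# On Exact Lifting in Arbitrary Order for the Continuous 0–1 Knapsack Polyhedron with Bounded Weight Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inequalities for the continuous 0–1 knapsack problem that are lifted from a seed inequality in one binary variable. Earlier work treats a few special lifting orders. We show that if the ratio of the largest weight to the smallest is bounded by a constant, then the exact coefficients for every seed and every order, and hence a facet, can be computed in polynomial time. Without a bound on the ratio, this problem is NP-hard. If the excess and the slack of the seed are both at least a fixed fraction of the largest weight, we describe all of its liftings by polynomially many linear constraints. For unrestricted weights, we correct and strengthen the inequalities in a 1998 report of Miller, Nemhauser, and Savelsbergh. The results yield valid inequalities for capacitated lot-sizing.

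Keywords: Continuous 0–1 knapsack problem, lifting, capacitated lot-sizing

## 1 Introduction

In the single item capacitated lot-sizing problem (CLSP), known demands over $H$ periods must be met at least cost from limited production capacity. The feasible plans satisfy $s_0=0$ and

$$s_{j-1}+x_j=d_j+s_j,\quad 0\le x_j\le c_jy_j,\quad s_j\ge0,\quad y_j\in\{0,1\},\qquad j=1,\dots,H. \tag{1}$$

Here $x_j$, $s_j$, and $y_j$ are the production, closing stock, and set-up decision of period $j$. Demands and capacities satisfy $0<d_j\le c_j$, and we write $d_{jl}=d_j+\dots+d_l$. Valid inequalities for general capacities were given by Pochet [1988] and by Atamtürk and Muñoz [2004], among others.

One source of such inequalities is the continuous 0–1 knapsack problem (CKP), whose feasible set is

$$Y=\Big\{(y,s)\in\{0,1\}^N\times\mathbb R_+:\ \sum_{j\in N}a_jy_j\le b+s\Big\}, \tag{2}$$

where $|N|=n$ and the data are positive integers. Marchand and Wolsey [1999] fix all binary variables but one, take the nontrivial facet of the remaining set as a *seed*, and lift the fixed variables. They find the exact coefficients for two orders, each consisting of two phases. Miller, Nemhauser, and Savelsbergh [1998], hereafter MNS, treat two further orders with four phases each. Their coefficients are approximate, and they obtain facets under additional conditions.

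Lifting in two phases was extended to general integer variables by Atamtürk [2003] and to concave constraints by Li, Wang, Chen, and Dai [2026]. Atamtürk and Günlük [2010] and Atamtürk and Kianfar [2012] recover and extend the two-phase inequalities by rounding. For the pure 0–1 knapsack set, sequential lifting of a minimal cover is polynomial when no variable is fixed at 1 (Zemel [1989]) and NP-hard in general (Chen and Dai [2021]). Hojny and Roy [2024] separate lifted covers when the number of distinct weights is fixed. For CKP with an arbitrary order and $n$ distinct weights, we know of no earlier bound better than the pseudo-polynomial one from dynamic programming.

In Section 2, we review lifting for CKP and show by an example that the inequality of MNS, as stated in their report, can be invalid.

Section 3 contains the main result. For every seed and every order, each exact lifting coefficient is attained on a set of variables whose size is bounded in terms of $\max_j a_j/\min_j a_j$ alone. When this ratio is bounded, each of the $(n-1)!$ orders therefore yields a facet in polynomial time, although the degree grows quickly with the ratio. When the excess and the slack of the seed are at least a fixed fraction of the largest weight, we can also optimize in polynomial time over all liftings of that seed, including the simultaneous ones.

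In Section 4, the weights are unrestricted. We give an explicit inequality that is always valid and that implies the inequality of MNS whenever the latter is valid. Section 5 carries the results over to CLSP.

Finally, in Section 6, we show that the main result produces facets that no bounded number of phases can reach, that lifting is NP-hard when the ratio is unbounded, and that our bounds on the set size cannot be improved by much.

## 2 Continuous Knapsack Inequalities

We write $u^+=\max\{u,0\}$ and $a(S)=\sum_{j\in S}a_j$, and likewise for other vectors. We omit the braces of singletons in unions and differences.

### 2.1 Cover Pairs and Lifting

A *cover pair* $(i,C,T)$ satisfies $C\cap T=\{i\}$, $C\cup T=N$, and

$$\lambda=a(C)-b>0,\qquad \mu=a_i-\lambda>0 .$$

We call $\lambda$ its excess and $\mu$ its slack. Let $D=C\setminus i$. Put $z_j=y_j$ and $w_j=a_j$ for $j\in T$, and put $z_j=1-y_j$ and $w_j=-a_j$ for $j\in D$. The constraint in (2) becomes $\sum_j w_jz_j\le\mu+s$. Fixing $z_j=0$ for $j\ne i$ gives the seed $\lambda z_i\le s$.

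Let $i\in L\subseteq N$. A *lifting on $L$* is a vector $p\in\mathbb R^L$ with $p_i=\lambda$ such that $\sum_{j\in L}p_jz_j\le s$ is valid when $z_j=0$ outside $L$. Put $q=w-p$, so that $q_i=\mu$. Validity means that every $S\subseteq L$ satisfies

$$p(S)\le (w(S)-\mu)^+,\qquad\text{equivalently,}\qquad p(S)>0\ \Rightarrow\ q(S)\ge\mu. \tag{3}$$

The set $S$ is *tight* if $p(S)=(w(S)-\mu)^+$. The lifting function is $\Phi_L(u)=\min_{S\subseteq L}g(u,S)$, where

$$g(u,S)=(u+w(S)-\mu)^+-p(S)=\max\{-p(S),\ u-\mu+q(S)\}. \tag{4}$$

A coefficient $p_j$ extends $p$ to a lifting on $L\cup j$ if and only if $p_j\le\Phi_L(w_j)$. The *sequential lifting* for a given order starts from $L=\{i\}$ and sets $p_j=\Phi_L(w_j)$ at each step.

Thus a lifting is the sequential one for an order if and only if every $j\ne i$ is the last element of some tight set. These sets, together with $\emptyset$ and $\{i\}$, give $n+1$ affinely independent points. Hence every sequential lifting on $N$ defines a facet of $\mathrm{conv}(Y)$.

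We have $\Phi_L(0)=0$, and both $\Phi_L(u)$ and $u-\Phi_L(u)$ are nondecreasing. A sequential lifting therefore satisfies

$$p_j,q_j\ge0\quad(j\in T),\qquad p_j,q_j\le0\quad(j\in D). \tag{5}$$

For any lifting, (3) applied to $\{i,j\}$ gives

$$q_j<0\ \Rightarrow\ p_j\le-\lambda. \tag{6}$$

We also use the standard symmetry of CKP. The map $(y,s)\mapsto(\mathbf 1-y,\ s+b-\sum_ja_jy_j)$ takes $Y$ to the CKP set with right-hand side $a(N)-b$. There $(i,T,C)$ is a cover pair with $\lambda$ and $\mu$ exchanged, and a lifting $p$ becomes the lifting with coefficients $-q_j$, $j\ne i$. Corresponding tight sets differ only in whether they contain $i$. We call this the *mirror image*. It preserves sequential lifting in each order.

### 2.2 Known Lifting Orders

A *phase* of an order is a maximal run of indices that lie all in $T$ or all in $D$. Marchand and Wolsey treat the orders with two phases. To state Theorem 7 of MNS, let

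$$\beta_j=\min\{a_j,\ \max\{\lambda,\ a_j-\mu\}\},\qquad j\in D. \tag{7}$$

Coefficients of this form go back to Pochet [1988]. Let $\hat C$ consist of the $j\in D$ with $a_j\ge a_i$, together with $i$ if some $j\in D$ has $a_j<a_i$. Let $B_l$ be the sum of the $l$ smallest weights in $\hat C$. MNS assert the validity of

$$\sum_{j\in T}\hat f(a_j)y_j\le\sum_{j\in D}\beta_j(1-y_j)+s,\qquad \hat f(u)=\min_{0\le l\le|\hat C|}\{B_l-l\mu+(u-\mu-B_l)^+\}. \tag{8}$$

Their second lifting order is the mirror image of the first.

**Example 1**

Let $a=(4,3,3,6,9)$, $b=15$, $i=1$, and $C=\{1,2,3,4\}$. Then $\lambda=1$, $\mu=3$, $\hat C=\{1,4\}$, and (8) reads

$$y_1+y_2+y_3+3y_4+3y_5\le5+s.$$

The point with $y_4=y_5=1$ and all other variables zero lies in $Y$ and violates this inequality. □

The last phase in the proof of MNS uses superadditivity on $(-a_i,0)$ only, while the variables lifted in that phase can have total weight above $a_i$. We have consulted only the 1998 report, and all our references to MNS are to that version.

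## 3 Lifting in an Arbitrary Order

Let

$$A=\max_j a_j,\qquad \rho=\Big\lceil \frac{A}{\min_j a_j}\Big\rceil,\qquad \kappa=\frac{A}{\min\{\lambda,\mu\}} .$$

Note that $\rho$ does not depend on the cover pair, and that $\kappa$ can be arbitrarily large when $\rho=2$.

**Theorem 1** *Let $p$ be the sequential lifting for any cover pair and any order, and let*

$$K=\min\{\lceil2\kappa\rceil-1,\ (2\rho+2)^{\rho+2}\}.$$

*If $L$ consists of $i$ and the indices lifted before $j$, then*

$$p_j=\min\{g(w_j,S):\ S\subseteq L,\ |S\setminus i|\le K\}. \tag{9}$$

*Hence the facet defined by $p$ can be computed with $O(n^{K+1})$ additions and comparisons, which is polynomial if $\rho$ or $\kappa$ is bounded by a constant.*

Call a set $B$ *idle* if $p(B)\le0\le q(B)$. By (4), deleting an idle subset from $S$ does not increase $g(u,S)$. We will show that large sets contain idle subsets. For $B\subseteq L\setminus i$, condition (3) for $B\cup i$ gives

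$$w(B)\ge-\lambda\ \Rightarrow\ q(B)\ge0. \tag{10}$$

We find the subsets by comparing partial sums, as in the proximity arguments of Pisinger [1999] and Eisenbrand and Weismantel [2020]. Those arguments look for equal partial sums, so their bounds grow with $A$. Because of (10), nearby partial sums will suffice here. The following lemma is standard.

**Lemma 2** *Any $R\subseteq N$ can be ordered so that the $|R|+1$ partial sums of $w$ lie in an interval of length $\max\{2A,|w(R)|\}$.*

**Proof:** Center the interval at $w(R)/2$. It contains $0$ and $w(R)$. While weights of both signs remain, append a positive one if the current sum is at most $w(R)/2$, and a negative one otherwise. The sum stays in the interval. Afterwards it moves monotonically to $w(R)$. □

### 3.1 A Description of All Liftings

**Theorem 3** *Let $k=\lceil2\kappa\rceil$. A vector $p\in\mathbb R^L$ with $p_i=\lambda$ is a lifting if and only if (3) holds for all $S\subseteq L$ with $|S\setminus i|\le k$.*

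**Proof:** Necessity is clear. Suppose that these conditions hold and that $S$ violates (3), with $|S|$ as small as possible. Let $R=S\setminus i$, so that $|R|>k$, and let $e=w(S)-\mu$. The conditions for singletons give $p_j\le a_j$ on $T$ and $p_j\le0$ on $D$.

If $R$ contains some $j\in T$, then $e<a_j$, since otherwise $p(S)\le(e-a_j)+p_j\le e$. If $R$ contains some $j\in D$, then $e>-a_j$, since otherwise $p(S)\le p_j\le0$. Now $w(R)$ equals $e+\mu$ or $e-\lambda$. If it is positive, then $R$ meets $T$, and if it is negative, then $R$ meets $D$. In all cases $|w(R)|<2A$.

Order $R$ as in Lemma 2. Two of the first $k+1$ partial sums differ by at most $2A/k\le\min\{\lambda,\mu\}$. The elements between them form a nonempty set $B$ with $|B|\le k$ and $-\lambda\le w(B)\le\mu$. By assumption, (3) holds for $B$ and for $B\cup i$. The first gives $p(B)\le0$, and the second gives $q(B)\ge0$ by (10). So $B$ is idle and $S\setminus B$ also violates (3), a contradiction. □

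The correspondence between facets and vertices of the set of liftings is classical (Zemel [1978]). Theorem 3 makes this set tractable.

**Corollary 4** *Suppose that $\kappa$ is bounded by a constant. Given the cover pair and $z^*\in[0,1]^N$, one can find in polynomial time a facet-defining lifting that maximizes $\sum_jp_jz_j^*$ over all liftings on $N$.*

**Proof:** Theorem 3 gives a linear program in the variables $p_j$, $j\ne i$, with $O(n^k)$ constraints. It is feasible, since sequential liftings exist. The singleton constraints bound each variable from above, so an optimal vertex exists. At a vertex, $n-1$ linearly independent constraints are tight. Their sets, together with $\emptyset$ and $\{i\}$, give $n+1$ affinely independent points on the face. □

### 3.2 A Bound That Does Not Depend on the Cover Pair

If $\mu$ is small, there may be no nonempty subset with weight in $[-\lambda,\mu]$, and we must use the exactness of the earlier lifting steps. In the next two statements, $p$ is a sequential lifting on $L$ and $\lambda\ge\mu$. Then $\lambda\ge a_i/2$, so $A\le2\rho\lambda$. Let $\Delta=(2\rho+2)^\rho$.

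**Lemma 5** *There are a number $m>0$ and a set $W\subseteq L$ with $|W\setminus i|\le\rho$ such that*

$$p(W)=0,\qquad q(W)=\mu-m,\qquad q_j\ge-\Delta m\quad(j\in L).$$

**Proof:** Let $t_0=i,t_1,t_2,\dots$ be the elements of $T\cap L$ in lifting order, and let $E_r=\{t_0,\dots,t_r\}$. For $j\in D\cap L$, let $r(j)$ be the smaller of $\rho$ and the number of elements of $T\setminus i$ lifted before $j$. Put

$$W_j=E_{r(j)}\cup j,\qquad m_j=\mu-w(W_j).$$

**Case 1:** $m_j\le0$. Then (3) gives $q(W_j)\ge\mu$.

**Case 2:** $m_j>0$. Then $r(j)<\rho$, because $a(E_\rho)\ge a_i+A>\mu+a_j$. So $E_{r(j)}$ contains all elements of $T$ that precede $j$. By (5), every set $S$ of predecessors of $j$ has $g(w_j,S)\ge-p(S)\ge-p(E_{r(j)})$, and $S=E_{r(j)}$ attains this bound. Hence $p(W_j)=0$ and $q(W_j)=\mu-m_j$.

Let $m$ be the largest of $\mu$ and the numbers $m_j$. Take $W=\emptyset$ if $m=\mu$, and otherwise take $W=W_j$ with $m_j=m$. This set has the required properties. Put $Q_r=q(E_r)-\mu+m$. Then $m=Q_0\le Q_1\le\cdots$, and in both cases

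$$q_j\ge-Q_{r(j)}. \tag{11}$$

It remains to show that $Q_{r+1}\le(2\rho+2)Q_r$ whenever $r<\rho$ and $t=t_{r+1}$ exists. Let $S$ attain the minimum that defines $p_t$. By (4) and the bound $p_t\le(a_t-\mu)^+$,

$$p(S)\ge-p_t>-A\ge-2\rho\lambda,\qquad q_t\le\mu-q(S).$$

Delete from $S$ any $2\rho$ elements with $q_j<0$, or all of them if there are fewer, and call the rest $S'$. In the first case $p(S')>0$ by (6), so $q(S')\ge0$ by (3). In the second case $q(S')\ge0$ trivially.

Each deleted element precedes $t$, so it has $r(j)\le r$. Thus (11) gives $q(S)\ge-2\rho Q_r$, and $q_t\le\mu+2\rho Q_r\le(2\rho+1)Q_r$. Since $Q_{r+1}=Q_r+q_t$, the result follows. □

**Proposition 6** *Let $|u|\le A$, and let $S$ be a minimizer of $g(u,\cdot)$ of least cardinality. Then $|S\setminus i|\le(2\rho+2)^{\rho+2}$.*

**Proof:** The set $S$ has no nonempty idle subset. Let $e=u+w(S)-\mu$. If $S$ contains $j\in T$, then $e<a_j$, since otherwise deleting $j$ changes $g$ by $-q_j\le0$. If $S$ contains $j\in D$, then $e>-a_j$, since otherwise deleting $j$ changes $g$ by $p_j\le0$. It follows that $|w(S)|<3A$.

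Take $W$ and $m$ from Lemma 5, and let $R=S\setminus(W\cup i)$. Then $|w(R)|<(\rho+4)A$. We claim that

$$|R|\le2\rho(\rho+5)\Delta. \tag{12}$$

If $R\subseteq T$, this holds because every weight is at least $A/\rho$. Otherwise choose $c\in R\cap D$. Since $\{c\}$ is not idle, $q_c<0$, and so $p_c\le-\lambda$ by (6).

Order $R\setminus c$ as in Lemma 2. Its $|R|$ partial sums lie in an interval of length $(\rho+5)A$, which we divide into $2\rho(\rho+5)$ pieces of length at most $\lambda$. If (12) fails, one piece contains $\Delta+1$ partial sums. They delimit consecutive nonempty blocks $R_1,\dots,R_\Delta$. Each block, and also their union $B$, has weight in $[-\lambda,\lambda]$.

By (10), $q(R_l)\ge0$. Since $R_l$ is not idle, $p(R_l)>0$. Then $p(R_l\cup W)>0$, and (3) gives $q(R_l)\ge m$. Therefore

$$q(B)\ge\Delta m\ge-q_c,\qquad p(B)=w(B)-q(B)\le\lambda\le-p_c .$$

So $B\cup c$ is idle. This contradiction proves (12), and

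$$|S\setminus i|\le2\rho(\rho+5)\Delta+\rho\le(2\rho+2)^2\Delta.\qquad\square$$

**Proof of Theorem 1:** Give $j$ the coefficient $\min g(w_j,S)$, where the minimum is over $S\subseteq L$ with $|S\setminus i|\le\lceil2\kappa\rceil-1$. By Theorem 3 this extends $p$ from $L$ to a lifting on $L\cup j$. The coefficient is therefore at most $\Phi_L(w_j)$, and so equals it.

If $\lambda\ge\mu$, the bound in terms of $\rho$ is Proposition 6. Otherwise apply that proposition to the mirror image. A set $S\subseteq L$ is a minimizer exactly when $S\cup j$ is tight, so corresponding minimizers differ only in $i$.

Each minimum in (9) ranges over $O(n^K)$ sets, which can be enumerated while updating their sums. By (5), all numbers involved are integers of absolute value $O(nA)$. □

## 4 Sequence Independent Lifting with Unrestricted Weights

We now return to (8). We first give a condition for superadditivity that can be read from the coefficients, without computing the lifting function.

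**Proposition 7** *Let $p$ be a lifting on $L$ with $p_j\ge0$ for $j\in T\cap L$. If every $j\in L$ has $|p_j|\le\lambda$ or $|q_j|\le\mu$, then $\Phi_L$ is superadditive on $[0,\infty)$.*

**Proof:** Suppose that $u_1,u_2\ge0$ and $g(u_1+u_2,S)<\Phi_L(u_1)+\Phi_L(u_2)$ for some $S\subseteq L$. For a partition $(S_1,S_2)$ of $S\setminus i$, put

$$\pi_k=\Phi_L(u_k)+p(S_k),\qquad\chi_k=u_k-\Phi_L(u_k)+q(S_k),\qquad k=1,2.$$

Since $\Phi_L(u_k)\le g(u_k,S_k)$, the inequality $\pi_k>0$ implies $\chi_k\ge\mu$. In this event we call side $k$ *high*. Since $\Phi_L(u_k)\le g(u_k,S_k\cup i)$, the inequality $\chi_k<0$ implies $\pi_k\le-\lambda$. In this event we call side $k$ *low*.

If $i\notin S$, our assumption says that $\pi_1+\pi_2>0$ and $\chi_1+\chi_2<\mu$. If $i\in S$, it says that $\pi_1+\pi_2>-\lambda$ and $\chi_1+\chi_2<0$. In both cases, every partition has one high side and one low side.

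A side with no element of $D$ has $\pi_k\ge0$, so it is high. Start with $S_2=S\cap D$ and move one element at a time until $S_1=S\cap D$. Some move changes side 1 from high to low. The element $j$ moved at that step has $|p_j|>\lambda$ and $|q_j|>\mu$, a contradiction. □

Let $D'=\{j\in D:\lambda<a_j<a_i\}$ and $D''=\{j\in D:a_j\ge a_i\}$. Let $B'_k$ be the sum of the $k$ largest weights in $D'$, and $B''_l$ the sum of the $l$ smallest weights in $D''$.

**Theorem 8** *Given any cover pair, define $\beta$ by (7) and let*

$$f(u)=\min_{0\le k\le|D'|,\ 0\le l\le|D''|}\{k\lambda+B''_l-l\mu+(u-\mu-B'_k-B''_l)^+\}.$$

*The inequality*

$$\sum_{j\in T}f(a_j)y_j\le\sum_{j\in D}\beta_j(1-y_j)+s \tag{13}$$

*is valid for $Y$ and can be computed in $O(n^2\log n)$ operations. In every valid inequality with this right-hand side, the coefficient of $y_j$, $j\in T$, is at most $f(a_j)$.*

**Proof:** Let $p_i=\lambda$ and $p_j=-\beta_j$ for $j\in D$. Then $|q_j|\le\mu$ on $C$. We minimize $g(u,S)$ over $S\subseteq C$ for $u\ge0$.

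The singletons in $D\setminus(D'\cup D'')$ are idle, and so are the pairs $\{i,j\}$ with $j\in D'\cup D''$. Also $g(u,\{i\})\ge g(u,\emptyset)$. We may therefore take $S\subseteq D'\cup D''$. If $S$ has $k$ elements in $D'$ and $l$ in $D''$, then

$$g(u,S)=k\lambda-l\mu+\max\{a(S\cap D''),\ u-\mu-a(S\cap D')\}. \tag{14}$$

This is least for the largest weights in $D'$ and the smallest in $D''$, so the minimum is $f(u)$. Since $f(0)=0$, the vector $p$ is a lifting on $C$, and $\Phi_C=f$ on $[0,\infty)$.

By Proposition 7, $f$ is superadditive. We now use the usual argument for sequence independence (Wolsey [1977]; Gu, Nemhauser, and Savelsbergh [2000]). For $S\subseteq C$ and $S'\subseteq T\setminus i$,

$$\sum_{j\in S'}f(a_j)\le f(a(S'))\le g(a(S'),S),$$

which is (3) for $S\cup S'$. As $f(a_i)=\lambda$, inequality (13) is valid. The coefficient of $y_j$, $j\in T\setminus i$, cannot exceed $\Phi_C(a_j)=f(a_j)$, because this value is attained by a subset of $D$. The coefficient of $y_i$ cannot exceed $\lambda$.

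For fixed $k$, one branch of (14) increases with $l$ and the other decreases. Binary search therefore evaluates $f$ in $O(n\log n)$ operations. □

Thus (13) implies (8) whenever (8) is valid. The two coincide if $D=D''$. In Example 1, (13) replaces the invalid coefficient 3 of $y_5$ by 2. If $a_5$ is changed to 7, then (8) gives $y_5$ the coefficient 1 and (13) raises it to 2. The mirror image of Theorem 8 does the same for the second order of MNS.

**Corollary 9** *Let $D\neq\emptyset$, $v=\max\{a_i,\min_{j\in D}a_j\}$, and $U=\{j\in T:a_j\le v\}$. Let $v_1\ge v_2$ be the two largest weights in $U$, with $v_2=0$ if $|U|=1$. If $a_j\le v_1+(v_2-\mu)^+$ for all $j\in D$, then (13) defines a facet of $\mathrm{conv}(Y)$.*

**Proof:** We show that (13) is the sequential lifting for the order $U$, $D$, $T\setminus U$. Each term of $f$ with $k+l\ge1$ is at least $v-\mu$. Hence $f(a_j)=(a_j-\mu)^+$ for $j\in U$, and $\{j\}$ is tight.

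Let $t_1,t_2\in U$ have the weights $v_1,v_2$, and let $j\in D$. If $a_j\le a_i$, then $\{i,j\}$ is tight. Otherwise $a_j\ge v_1$. If $a_j=v_1$, then $\{t_1,j\}$ is tight. If $a_j>v_1$, then $v_2>\mu$ and $\{t_1,t_2,j\}$ is tight.

Each $j\in T\setminus U$ lies in a tight subset of $C\cup j$, because $f=\Phi_C$. □

The hypothesis is condition (i) in Corollary 9 of MNS. Their condition (ii) is not needed for (13).

## 5 CLSP Inequalities from Arbitrary Liftings

We use the relaxation of MNS. Given an interval $\{k,\dots,l\}$ of periods, partition it into sets $N$ and $V$. Let $a_j=\min\{c_j,d_{jl}\}$ for $j\in N$, and let $b=a(N)-d_{kl}$.

**Proposition 10** *For every cover pair of this CKP instance and every lifting $p$ on $N$ that satisfies (5), the inequality*

$$s_{k-1}+\sum_{j\in V}x_j+\sum_{j\in N}|p_j|\,y_j\ \ge\ p(T) \tag{15}$$

*is valid for CLSP. If $\max_jc_j/\min_jd_j$ is bounded by a constant, the inequality for any given lifting order can be computed in polynomial time.*

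**Proof:** Consider a feasible plan, and put $s=s_{k-1}+\sum_{j\in V}x_j$. Let $t$ be the first period in $N$ with $y_t=1$ and $a_t<c_t$, or $t=l+1$ if there is none. Then $x_j\le a_jy_j$ for $j\in N$ with $j<t$, so

$$s+\sum_{j\in N,\ j<t}a_jy_j\ge d_{k,t-1}.$$

If $t\le l$, then $a_ty_t=d_{tl}$. Hence $s+\sum_{j\in N}a_jy_j\ge d_{kl}$, which says that $(\mathbf 1-y,s)\in Y$. Substitution in the lifted inequality gives (15). Since $d_j\le a_j\le c_j$, the last claim follows from Theorem 1. □

**Example 2**

This example gives a facet for CLSP from an order that alternates at every step. The data are

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $c_j$ | 10 | 19 | 12 | 17 | 10 | 8 |
| $d_j$ | 5 | 1 | 4 | 17 | 10 | 8 |

Let $k=2$, $l=6$, $V=\emptyset$, $i=3$, and $C=\{3,5,6\}$. Then $b=26$, $\lambda=4$, and $\mu=8$. The order $6,4,5,2$ gives

$$s_1+6y_2+4y_3+5y_4+5y_5+4y_6\ge15 .$$

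Let $x_1=5+s_1$, and among periods $2,\dots,6$ set up and produce at capacity in

$$\{2,3,4\},\ \{2,4\},\ \{2,4,6\},\ \{2,3,6\},\ \{2,3,5\},\ \{3,4,5\},$$

with $s_1=0,4,0,1,0,1$, respectively. These six plans are feasible and tight, and their set-up vectors are affinely independent. In the three plans with $s_1=0$, any one positive $x_j$ with $j\ge2$ can be lowered by 1. Doing so once for each $j=2,\dots,6$ gives five more affinely independent tight plans.

Since $y_1=1$ and $x$ determines the stocks, the feasible set has dimension at most 11. The inequality is not always tight, so it defines a facet. □

## 6 Strength and Limits of the Results

Let $0=e_0\le e_1\le\dots\le e_r$ and $G>e_1+\dots+e_r$ be integers, with $r\ge1$. Take $T=\{i,\tau_1,\dots,\tau_r\}$ and $D=\{\sigma_0,\dots,\sigma_r\}$, and set

| $j$ | $i$ | $\sigma_k$ | $\tau_k$ |
|---|---|---|---|
| $p_j$ | $G$ | $-G-e_k$ | $G+e_k$ |
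| $q_j$ | $2G$ | $-G-e_k$ | $3G+e_{k-1}$ |

The weights $a_j=|p_j+q_j|$ and the right-hand side $b=a(D)+2G$ define an instance with $\lambda=G$ and $\mu=2G$. All weights lie in $[2G,5G)$, so $\rho\le3$ and $\kappa<5$.

**Lemma 11** *The vector $p$ is the sequential lifting for the order $\sigma_0,\tau_1,\sigma_1,\dots,\tau_r,\sigma_r$. The sets*

$$\emptyset,\quad\{i\},\quad\{i,\sigma_0\},\quad\{\tau_k,\sigma_{k-1}\},\quad\{\tau_k,\sigma_k\}\qquad(1\le k\le r)$$

*are tight. If the $e_k$ are distinct, there are no other tight sets.*

**Proof:** Let $S$ have $\alpha$ elements in $T$ and $\gamma$ in $D$. If $\gamma>\alpha$, then $p(S)<0$. If $\gamma\le\alpha$ and $\alpha\ge2$, then $q(S)\ge(2\alpha-1)G-\sum_k e_k>\mu$. Also $q_{\tau_k}>\mu$. In all these cases $g(0,S)>0$.

Apart from $\emptyset$ and $\{i\}$, the remaining sets have

$$g(0,\{i,\sigma_l\})=e_l,\qquad g(0,\{\tau_k,\sigma_l\})=\max\{e_l-e_k,\ e_{k-1}-e_l\}\ge0 .$$

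This proves validity and the claims about tight sets. In the given order, each index is the last element of a tight set. □

**Proposition 12** *If the $e_k$ are distinct, every sequential lifting that produces this facet, from any cover pair, has at least $n-2$ phases. The facet is not of the form (8) or (13), or a mirror image of these, for any cover pair.*

**Proof:** A cover pair from which the facet is lifted gives two tight points that differ in exactly one binary variable. By Lemma 11, these correspond to $\emptyset$ and $\{i\}$, or to $\{i\}$ and $\{i,\sigma_0\}$. For both cover pairs, $\tau_1,\dots,\tau_r$ are fixed at 0 and $\sigma_1,\dots,\sigma_r$ at 1. Moreover, $\lambda=G$ and $\mu\in\{G,2G\}$.

The only tight set containing $\sigma_r$ is $\{\tau_r,\sigma_r\}$, so $\tau_r$ is lifted before $\sigma_r$. Then $\tau_r$ must be last in $\{\tau_r,\sigma_{r-1}\}$, and so on. This forces the relative order $\tau_1,\sigma_1,\dots,\tau_r,\sigma_r$, which has $2r=n-2$ phases.

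In (8) and (13), every $j\in D$ has $|p_j|\le\lambda$ or $|q_j|=\mu$, which fails for $\sigma_1$. In their mirror images, every $j\in T$ has $|q_j|\le\mu$ or $|p_j|=\lambda$, which fails for $\tau_1$. □

**Proposition 13** *Without a bound on $\rho$ or $\kappa$, computing the sequential lifting for a given cover pair and order is NP-hard. Moreover, there are instances with arbitrarily large $\kappa$ in which every minimizer for the last coefficient has at least $\kappa/2-2$ elements.*

**Proof:** It is NP-complete to decide whether exactly $k$ of the integers $e_0,\dots,e_r$ sum to $E$, where $k\ge1$ is part of the input. This follows from subset sum (Garey and Johnson [1979]) by padding with zeros. After sorting and shifting, we may assume $0=e_0\le\dots\le e_r$ and $E\ge0$.

Use the instance above with $G=1+E+\sum_l e_l$. Add to $T$ an index of weight $u=2G+2(kG+E)$, and lift it last. A maximum is at least the average of its two terms, so (4) gives

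$$g(u,S)\ge kG+E+\tfrac12\big(q(S)-p(S)\big).$$

The difference $q_j-p_j$ is zero on $D$ and positive on the earlier elements of $T$. Hence $g(u,S)\ge kG+E$, with equality if and only if $S\subseteq D$ and $-p(S)=kG+E$. By the choice of $G$, this means that $S$ selects exactly $k$ numbers with sum $E$. The last coefficient thus decides the problem.

In a yes-instance, every minimizer has $k$ elements, while $2k+2\le\kappa\le2k+4$. □

The bound in terms of $\kappa$ is therefore sharp up to a constant factor. The bound in terms of $\rho$ must be exponential, as the next result shows. Its proof is in the appendix.

**Proposition 14** *There are instances with arbitrarily large $\rho$ in which every minimizer for the last sequential lifting coefficient has $2^{\Omega(\rho)}$ elements.*

This limits formula (9), and we leave open whether a different method can make the degree of the running time polynomial in $\rho$.

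## Appendix

**Proof of Proposition 14:** The idea of generating Fibonacci numbers by an alternating order comes from Gu [1995], as presented by Chen and Dai [2021]. In that example the weight ratio is exponential. Here it grows linearly.

Fix $h\ge9$. Let $\varphi_0=\varphi_1=1$, let $\varphi_m=\varphi_{m-1}+\varphi_{m-2}$ for $2\le m\le h$, and let $\varphi_m=\varphi_h$ for $h<m\le2h$. Put $F(m)=\varphi_1+\dots+\varphi_m$. Then $F$ is superadditive on $\{0,\dots,2h\}$, and $F(m)=2\varphi_m+\varphi_{m-1}-2\le3\varphi_m$ for $1\le m\le h$. Let

$$X=1+F(h-1),\qquad M=\varphi_{h-2}-2 .$$

An index or set of *type* $(c,x)$ has $q=x$ and $p=c\Lambda+x$, and hence $w=c\Lambda+2x$. We use the following indices:

- $\tau_0=i,\tau_1,\dots,\tau_{2h}\in T$, where $\tau_m$ has type $(1,\varphi_m)$;
- $\sigma_1,\dots,\sigma_{h-1}\in D$, where $\sigma_m$ has type $(-m,-F(m))$;
- $M$ copies of $\sigma_{2h}\in D$, of type $(-2h,-F(2h))$;
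- $M$ copies of $\tau\in T$, of type $(2h,F(2h)+1)$.

Let the integer $\Lambda$ exceed ten times the sum of $|x|$ over these indices, and choose $b$ so that $\mu=1$. A *couple* is one copy of $\tau$ together with one copy of $\sigma_{2h}$. It has type $(0,1)$.

Consider a set of type $(c,x)$ with $c\ge1$ that contains no couple. If it contains a copy of $\tau$, then

$$x\ge F(2h)+1-\sum_{m<h}F(m)\ge F(h)+h\varphi_h+1-9\varphi_h\ge X+\varphi_h. \tag{16}$$

Otherwise, let its elements in $D$ contribute $-m$ to $c$. It then contains $m+c$ of the indices $\tau_0,\dots,\tau_{2h}$, so

$$x\ge1+F(m+c-1)-F(m)\ge1. \tag{17}$$

Adding couples only increases $x$, so every set with $c\ge1$ has $q\ge1$. Sets with $c<0$ have $p<0$, and sets with $c=0$ have $p=q\in\mathbb Z$. Hence $p$ is a lifting.

Use the order $\tau_1,\sigma_1,\dots,\tau_{h-1},\sigma_{h-1},\tau_h,\dots,\tau_{2h}$, followed by the copies of $\sigma_{2h}$ and then those of $\tau$. Sets of type $(0,1)$ or $(1,1)$ are tight. They include

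- $\{\tau_1\}$ and every couple;
- $\{\tau_0,\dots,\tau_m,\sigma_m\}$ for $1\le m<h$ and for $m=2h$;
- $\{\tau_0,\dots,\tau_{m-2},\sigma_m,\tau_{m+1}\}$ for $1\le m<h$, where $\tau_h$ may be replaced by any of $\tau_{h+1},\dots,\tau_{2h}$.

Every index is last in one of these sets, so $p$ is the sequential lifting.

Now add to $D$ a last index of weight $h\Lambda+2(X+M)$, keeping $\mu=1$. The resulting instance has $\rho\le2h+1$. For the new index, (4) assigns to a set of type $(c,x)$ the value

$$\max\{-c\Lambda-x,\ -h\Lambda-2(X+M)-1+x\}.$$

Let $E=\{\tau_0,\dots,\tau_{h-1}\}$, which has type $(h,X)$. Together with all $M$ couples, $E$ gives the value $-h\Lambda-X-M$. Thus any minimizer $S$ has $c\ge h$ and $x\le X+M+1<X+\varphi_{h-2}$. If $c=h$, it also has $x\ge X+M$.

Delete couples from $S$ until none is left. By (16), no copy of $\tau$ remains. If $m\ge1$ in (17), then $x\ge F(h)=X+\varphi_h-1$, which is too large. So the remainder consists of at least $h$ of the indices $\tau_0,\dots,\tau_{2h}$. Any such set other than $E$ has $x\ge X+\varphi_h-\varphi_{h-1}=X+\varphi_{h-2}$, which is again too large.

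Hence $S$ consists of $E$ and some couples. Then $c=h$, and $x\ge X+M$ forces $S$ to contain all $M$ couples. Therefore $|S|\ge2M=2^{\Omega(h)}=2^{\Omega(\rho)}$. □
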